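\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Matthew Effect in Computation Contests with Restarts:\\
With Known Difficulty, a Narrow Majority Wins at Least Its Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study winner-take-all computation contests for an arbitrary problem, where
players choose their algorithms and may restart them, and where computational
power speeds up a run proportionally. Suppose that the difficulty is known, in
the sense that running times are independent. We prove that a player with a
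small enough lead over equal rivals who use a common algorithm can always win
with probability at least his share of the power. He can win strictly more
unless an exponential running time is an equilibrium. No smoothness or shape
condition on the running times is needed. If runs can also be randomized and
interleaved, a pool with a narrow majority has the same kind of guarantee against
arbitrary rivals.

The two main restrictions are necessary. The permitted lead must depend on the
contest: for two players with power ratio $1+\eps$, the worst case over all
contests is $1/2+(1/8+o(1))\eps$, half of the proportional advantage. Moreover,
one hidden bit of difficulty, shared by all runs, can reverse the Matthew effect
at any given non-integer ratio, and can make equal shares locally attracting.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computation contest pays a fixed reward to the first of several players who
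solves a given problem. Bitcoin mining \citep{nakamoto} is the best known
example, and many proposals would replace its hash puzzle by something else, such
as collision search, combinatorial optimization or model training. For each
proposal, a basic question is whether a player's chance of winning matches his
share of the computational power. If stronger players win more than their share,
then reinvestment and pooling both push the system toward concentration.

\citet{zengzuo} found such a \emph{Matthew effect} in one particular contest, the
search through a finite set in random order. This leaves open whether the
direction of the bias is an accident of that problem. Designers usually avoid the
issue by asking for a \emph{progress-free} puzzle, whose running time is
exponential and whose winning probabilities are exactly proportional. One could
hope to do better, with a problem that favors the weak and so pulls a $51\%$
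player back to one half.

At first sight such problems are easy to find. Let the work $T$ needed by a run
satisfy $\Pr[T>t]=e^{-\sqrt t}$. If two players with $51\%$ and $49\%$ of the
power make one run each, the leader wins with probability only about $50.5\%$.
However, a rational player would not make just one run. With this distribution he
should give up early and start again.

We show that restarts defeat every such attempt, as long as running times are
independent and the lead is small. The familiar argument from splitting
identities does not give this. A player with twice the power of a rival can
imitate two rivals, but a player with $1\%$ more power can imitate only one.
In fact, we construct contests with correlated running times in which splitting
and restarting are free and the weaker player still earns more per unit of power.

\subsection{Our contribution}
The first three items concern contests with independent running times and free
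restarts (Definition~\ref{def:contest}).
\begin{itemize}
  \item We prove a dichotomy for all such contests (Theorem~\ref{thm:main}). Let
  one player have power $r>1$, and let $m-1$ rivals of power $1$ use any common
  algorithm. If an exponential running time is an equilibrium at equal powers,
  he can win with probability at least $r/(r+m-1)$. Otherwise there are
  $\kappa>1$ and $r_0>1$, depending on the contest and on $m$, such that he can
  win with probability at least $r^\kappa/(r^\kappa+m-1)$ whenever $r<r_0$. Thus
  progress-freeness is necessary for proportionality, and near equal powers
  every departure from it favors the leader. The core of the proof is a sharp
  inequality for equilibrium running times (Theorem~\ref{thm:exponent}).
  \item We derive two consequences for decentralization. Suppose that runs can be
  randomized and interleaved, and that the two-player contest has no exponential
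  equilibrium. Then every division of the reward among small enough players is
  blocked by a pool with a narrow majority (Theorem~\ref{thm:pool}). In any
  contest, if $m$ players buy power at a linear price in a symmetric equilibrium
  with nonrandom purchases, then the duration of the contest is within
  $O(\sqrt{\ln m/m})$ of an exponential law (Theorem~\ref{thm:invest}).
  \item We determine how much a designer can do against a known small lead. For
  two players, the infimum of the leader's guarantee over all contests is
  $1/2+(1/8+o(1))(r-1)$ as $r\downarrow1$ (Theorem~\ref{thm:eighth}).
  Proportionality would give the constant $1/4$, so no $r_0$ works for all
  contests.
  \item We show that independence is essential. With one hidden bit shared by all
  runs, the two-player Matthew effect can be reversed at ratio $r$ if and only if
  $r$ is not an integer (Theorem~\ref{thm:integer}). A single such contest
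  reverses it for all majority shares up to any fixed $b<2/3$
  (Theorem~\ref{thm:reverse}).
\end{itemize}
We do not show that the leader always grows into a monopolist. With independent
running times, we leave open whether he can always win his share of a two-player
contest at every real ratio $r\ge2$.

\subsection{Related work}
The closest work is that of \citet{zengzuo}. They fix the algorithm, a
random-order search among candidates that contain $n$ solutions, and prove that
reward per unit of power increases with power at every profile of powers. Our
main theorem concerns profiles near equality, but it covers every problem and
lets the players choose their algorithms. \citet{biryukov} list progress-freeness
as a design requirement, and \citet{dotan} take proportionality as their
definition of security for useful work. \citet{park} show that Grover speedups
force superlinear rewards for a large class of puzzles, and \citet{lee} analyze
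quantum races without restarts. \citet{chen} and \citet{leshno} characterize
proportional rewards by axioms that forbid gains from splitting and from merging.

\citet{arnosti} assume that rewards are proportional to the $\kappa$-th power of
investment, with $\kappa\ge1$. They show that for $\kappa>1$ at most
$\kappa/(\kappa-1)$ miners are active in a pure equilibrium. We derive a local
form of their assumption $\kappa\ge1$ from the choice of algorithms, and
Theorem~\ref{thm:invest} reuses their participation argument. For a fixed noise
distribution, \citet{yellott} shows that proportional choice among three or more
alternatives characterizes Gumbel noise, that is, exponential times. This gives
no sign to the deviation, and for a fixed distribution both signs occur. The
integral in \eqref{eq:kappa} below is the usual marginal winning probability of
tournament theory; see \citet{ryvkin}.

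\citet{luby} optimize restarts for expected running time, while \citet{belan} and
\citet{singh} study how restarts change the probabilities of competing outcomes.
\citet{immorlica} and \citet{alpern} study games in which players choose
algorithms or score distributions in order to rank first. Finally,
\citet{puri} prove that, among laws with a density, only the exponential makes
$|X-X'|$ distributed as $X$, where $X'$ is an independent copy. Restarts lead us
to a one-sided version of their equation. To our knowledge, the inequality that
we deduce from it is new.

\section{Preliminaries}\label{sec:prelim}

We use the following model.
\begin{itemize}
  \item There are $m\ge2$ players, and player $i$ performs $x_i>0$ units of work
  per unit of time. He can apply all of this power to a single run.
  \item An \emph{algorithm} is identified with the law $F$ of the work
  $T_F\in[0,\infty]$ that it needs. Using $F$, player $i$ finishes at time
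  $T_F/x_i$. Different runs, by the same or different players, are independent.
  \item The first player to finish receives $1$, with ties broken uniformly. If
  nobody finishes, nobody is paid.
\end{itemize}
For $s>0$, let $F\oplus_sG$ be the algorithm that gives $s$ units of work to $F$
and then starts $G$ afresh. It needs work $T_F$ if $T_F\le s$, and $s+T_G$
otherwise.

\begin{definition}[Contest]\label{def:contest}
A \emph{contest} is a weakly closed set $\A$ of laws on $[0,\infty]$ such that no
law in $\A$ has an atom at $0$, some law in $\A$ is almost surely finite, and
$F\oplus_sG\in\A$ for all $F,G\in\A$ and $s>0$.
\end{definition}

In particular $\A$ is compact. Closedness is a convenience. Take any set of
available algorithms that allows restarts, contains an almost surely finite law,
and satisfies $\sup_F\Pr[T_F\le t]\to0$ as $t\to0$. Its weak closure is a
contest.\footnote{The operation $\oplus_s$ commutes with weak limits when $s$ is
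not an atom of the limiting $F$, and $F\oplus_{s'}G\to F\oplus_sG$ as
$s'\downarrow s$.}

At equal powers, let $u(F,G)$ be the expected reward of a player who uses $F$
while the other $m-1$ use $G$. We call $G\in\A$ an \emph{equilibrium} if
$u(F,G)\le u(G,G)$ for all $F\in\A$. The contest is \emph{memoryless for $m$
players} if some exponential law in $\A$ is an equilibrium. If $G$ is almost
surely finite, with survival function $S(t)=\Pr[T_G>t]$, then $u(G,G)=1/m$ and
\begin{equation}\label{eq:restart}
  u(G\oplus_sB,G)\ge\frac{1-S(s)^m}{m}+S(s)\,\E\big[S(s+T_B)^{m-1}\big].
\end{equation}
The first term covers the event that somebody finishes within work $s$, on which
the players are symmetric. The second is the probability of an outright win after
the restart.

\paragraph{Known difficulty}
Independence means that the failure of one run says nothing about a fresh one. It
holds for Las Vegas algorithms on a fixed instance, and when each run draws its
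own instance, for example from a new block header. It also holds in the model of
\citet{zengzuo}, where the number of solutions is fixed. We drop it in
Section~\ref{sec:hidden}.

\paragraph{Pooling}
A pool acts as one player with the total power of its members. We say that a
contest \emph{allows pooling} if $\A$ is convex and contains the law of
$\min\{T_F/\alpha,T_G/(1-\alpha)\}$ for all $F,G\in\A$ and $0<\alpha<1$. In words,
a player can choose an algorithm at random and can divide his power between two
runs.

\medskip
We ask two questions about this model:
\begin{itemize}
  \item Can any problem give a player with a small lead less than his share?
  \item What does the answer imply for pooling and for investment in power?
\end{itemize}

\section{The Equal-Power Case}\label{sec:equal}

Let $G$ have a probability density $f$ on $(0,\infty)$ and survival function $S$.
Define its \emph{Matthew exponent}
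\begin{equation}\label{eq:kappa}
  \kappa(G)=m^2\int_0^\infty t\,f(t)^2S(t)^{m-2}\ud t\in(0,\infty].
\end{equation}
For regular $f$, if everybody uses $G$ and one player's power is multiplied by
$1+\eps$, his winning probability grows by about $\eps\kappa(G)(m-1)/m^2$.
Proportionality corresponds to $\kappa=1$. The law $S(t)=e^{-t^a}$ has
$\kappa=a$, so every positive value occurs. Random-order search with $n$ solutions
has $S(t)=(1-t)^n$ and $\kappa=mn/(mn-1)$. In this section we show that values
below $1$ never occur in equilibrium.

\subsection{Warmup: two players}

Let $m=2$ and let $G$ be an equilibrium with a density. Taking $B=G$ in
\eqref{eq:restart} gives $2\int f(t)S(s+t)\ud t\le S(s)$. For two independent runs
$T,T'$, this says that $|T-T'|$ is stochastically at most $T$. The next lemma
then gives $\kappa(G)\ge1$.

\begin{lemma}\label{lem:key}
Let $X,X'$ be independent with density $\psi$ on $(0,\infty)$, and suppose that
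$\Pr[|X-X'|>s]\le\Pr[X>s]$ for all $s>0$. Then
\[
  I:=\int_0^\infty t\,\psi(t)^2\ud t\ge\frac14,
\]
with equality if and only if $X$ is exponential.
\end{lemma}
\begin{proof}
Assume $I<\infty$. Both $I$ and the hypothesis are invariant under scaling, so we
may suppose that $\E e^{-X}=1/2$. Put
\[
  v(t)=\int_t^\infty e^{t-y}\psi(y)\ud y.
\]
Then $v$ is locally absolutely continuous, $\psi=v-v'$ almost everywhere,
$v(0)=1/2$, and $0\le v(t)\le\Pr[X>t]$. Also $\int v=\E[1-e^{-X}]=1/2$, so $v^2$
is integrable. We have
\[
  \E e^{-|X-X'|}=2\int_0^\infty\psi v=2\int_0^\infty(v-v')v
  =2\int_0^\infty v^2+\frac14.
\]
By the hypothesis, the left side is at least $\E e^{-X}=1/2$. Hence
\begin{equation}\label{eq:mass}
  2\int_0^\infty v^2\ge\frac14.
\end{equation}

Next we complete the square, as in the textbook bound on the ground state energy
of the hydrogen atom: $\psi^2=(v+v')^2-2(v^2)'$. Multiply by $t$ and integrate by
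parts on $[0,R]$. The boundary term $2Rv(R)^2$ tends to $0$ along some sequence
$R\to\infty$, because $v^2$ is integrable. Therefore
\begin{equation}\label{eq:square}
  I=\int_0^\infty t\,(v+v')^2\ud t+2\int_0^\infty v^2\ge\frac14.
\end{equation}
Equality forces $v'=-v$, so that $v(t)=e^{-t}/2$ and $\psi(t)=e^{-t}$.
Conversely, every exponential law has $I=1/4$.
\end{proof}

The inequality is also stable. We prove the following refinement in
Section~\ref{sec:proof}.

\begin{lemma}\label{lem:stable}
In Lemma~\ref{lem:key}, choose $\lambda$ with $\E e^{-\lambda X}=1/2$. Then
$\int_0^\infty t\,(\psi(t)-\lambda e^{-\lambda t})^2\ud t\le3(I-1/4)$.
\end{lemma}

\subsection{$m$ players}

\begin{theorem}[The Matthew Exponent]\label{thm:exponent}
Let $G$ have density $f$ and survival function $S$. Suppose that
$u(G\oplus_sG,G)\le1/m$ for all $s>0$, as is the case if $G$ is an equilibrium.
Let $\psi=\frac m2S^{m/2-1}f$. Then, for some $\lambda>0$,
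\[
  \kappa(G)\ge1+\frac43\int_0^\infty t\,\big(\psi(t)-\lambda e^{-\lambda t}\big)^2\ud t.
\]
In particular $\kappa(G)\ge1$, with equality if and only if $G$ is exponential.
\end{theorem}
\begin{proof}
The function $\psi$ is a probability density with survival function
$\Psi=S^{m/2}$, and $\kappa(G)=4\int t\psi^2$. Fix $s$ with $S(s)>0$, and let
$R(t)=S(s+t)/(S(s)S(t))$ where $S(t)>0$. By \eqref{eq:restart} with $B=G$,
\[
  \int_0^\infty R^{m-1}\cdot mfS^{m-1}\ud t\le1.
\]
Here $mfS^{m-1}$ is a probability density and $m/2\le m-1$. By Jensen's
inequality, the same bound holds with $R^{m/2}$ in place of $R^{m-1}$. Written
out, it reads
\[
  2\int_0^\infty\psi(t)\Psi(s+t)\ud t\le\Psi(s),
\]
and this also holds when $S(s)=0$. So $\psi$ satisfies the hypothesis of
Lemma~\ref{lem:key}, and Lemma~\ref{lem:stable} gives the bound. Finally, $\psi$
is exponential exactly when $G$ is.
\end{proof}

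\section{The Unequal-Power Case}\label{sec:unequal}

Theorem~\ref{thm:exponent} does not yet answer our first question. Running times
need not have densities, and the rivals may change their algorithm in response to
the leader's power. We now allow both.

Let the powers be $(r,1,\ldots,1)$ with $r>1$, and let $M_G$ be the minimum of
$m-1$ independent copies of $T_G$. Define
\[
  W_r(F,G)=\Pr[T_F/r<M_G],\qquad
  V_m(r)=\inf_{G\in\A}\ \sup_{F\in\A}W_r(F,G).
\]
Ties count against the leader here. He wins with probability at least $V_m(r)$ in
every Nash equilibrium where the rivals use a common algorithm. For $m=2$ this
covers every Nash equilibrium.

\subsection{The Matthew Effect}

\begin{theorem}[The Matthew Effect]\label{thm:main}
Fix a contest and $m\ge2$.
\begin{enumerate}
  \item If the contest is memoryless for $m$ players, then
  $V_m(r)\ge r/(r+m-1)$ for all $r>1$.
  \item Otherwise, there are $\kappa>1$ and $r_0>1$ such that
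  \[
    V_m(r)\ge\frac{r^\kappa}{r^\kappa+m-1}>\frac{r}{r+m-1}
    \qquad\text{for all }1<r<r_0.
  \]
\end{enumerate}
\end{theorem}

The link to Section~\ref{sec:equal} is the following lemma.

\begin{lemma}\label{lem:limit}
Let $\eps_n>0$ tend to $0$, let $r_n=e^{\eps_n}$, and let $G_n\in\A$ converge
weakly to $G$. Suppose that, for some finite $K$,
\[
  \sup_{F\in\A}W_{r_n}(F,G_n)\le\frac1m+\frac{m-1}{m^2}\,(K+o(1))\,\eps_n.
\]
Then $G$ is an equilibrium, it has a probability density on $(0,\infty)$, and
$\kappa(G)\le K$.
\end{lemma}

\paragraph{Proof idea of Lemma~\ref{lem:limit}}
We use two replies of the leader. If he copies $G_n$, he wins all near ties.
Near ties must therefore be rare, which gives an $L^2$ bound on a smoothed
density. This reply loses a constant factor, but it provides compactness. The
exact constant comes from the second reply, which is to play the limit $G$. The
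full proof is in Section~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the conclusion of part 2 fails. For each $n$, taking
$\kappa=r_0=1+1/n$ gives $r_n\in(1,1+1/n)$ and $G_n\in\A$, and these satisfy the
bound of Lemma~\ref{lem:limit} with $K=1$. By compactness a subsequence of $G_n$
converges. Its limit is an equilibrium with a density and with exponent at most
$1$. By Theorem~\ref{thm:exponent} it is exponential, so the contest is
memoryless. This proves part 2.

For part 1, choose the unit of work so that the exponential equilibrium $E$ has
rate $1$. Let $G\in\A$ have survival function $S$. The inequality
$u(G\oplus_sE,E)\le1/m$ reads
\[
  \int_0^se^{-(m-1)t}S(t)\ud t+\frac1m\,e^{-(m-1)s}S(s)\ge\frac1m.
\]
Integrate it against $(r-1)e^{-(r-1)s}\ud s$. With
$L=\int_0^\infty e^{-(r+m-2)t}S(t)\ud t$, we get $L+(r-1)L/m\ge1/m$, that is,
$L\ge1/(r+m-1)$. By convexity,
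$S^{m-1}\ge e^{-(m-1)t}+(m-1)e^{-(m-2)t}(S-e^{-t})$. Hence
\[
  W_r(E,G)=\int_0^\infty re^{-rt}S^{m-1}\ud t
  \ge\frac{r}{r+m-1}+r(m-1)\Big(L-\frac1{r+m-1}\Big)\ge\frac{r}{r+m-1}.
  \qedhere
\]
\end{proof}

\subsection{The Worst Contest for a Given Lead}

Theorem~\ref{thm:main} fixes the contest first and the lead second. In the other
order, a designer can cut the leader's advantage to half of the proportional
value $(1/4+o(1))(r-1)$, and no further.

\begin{theorem}\label{thm:eighth}
As $r\downarrow1$,
\[
  \inf_{\A}V_2(r)=\frac12+\Big(\frac18+o(1)\Big)(r-1),
\]
where the infimum is over all contests. The same holds for the infimum over
contests that allow pooling.
\end{theorem}

\paragraph{Proof idea of Theorem~\ref{thm:eighth}}
Let a run succeed only at checkpoints that form a geometric sequence with ratio
slightly above $r$. The leader reaches each checkpoint first, but he is never a
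full checkpoint ahead, so his extra power does little more than break ties.
Conversely, copying the rival always earns this much. The details are in
Section~\ref{sec:proof}.

\section{Pooling and Investment Incentives}\label{sec:incentives}

\subsection{Pooling}

In this subsection the powers sum to $1$. The number of players is arbitrary, and
they may all use different algorithms.

\begin{theorem}[$51\%$ Dominance]\label{thm:pool}
Suppose that a contest allows pooling and is not memoryless for two players. Then
there are $x_0>1/2$ and $\kappa>1$ with the following properties.
\begin{enumerate}
  \item A pool with share $x\in(1/2,x_0)$ has an algorithm that wins with
  probability at least $x^\kappa/(x^\kappa+(1-x)^\kappa)>x$, whatever algorithms
  the other players use.
  \item Suppose that every $x_i<x_0-1/2$, and let $p_1,\ldots,p_m$ be any expected
  rewards with sum at most $1$. Then some pool with share in $(1/2,x_0)$ can
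  guarantee each member $i$ strictly more than $p_i$ in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing power among several runs is an algorithm in $\A$. So the outsiders
together finish like a single player of power $1-x$ who uses some $G\in\A$, and we
are in the two-player game with $r=x/(1-x)$.

We use the minimax theorem of \citet{fan} in the following form. If a payoff on a
product of convex sets is affine in each argument and lower semicontinuous in the
minimizer's argument, and the minimizer's set is compact, then
$\min\sup=\sup\min$. The payoff $W_r$ qualifies, being the probability of an open
set. Thus $V_2(r)=\sup_F\min_GW_r(F,G)$. Part 1 follows from
Theorem~\ref{thm:main}, after decreasing $\kappa$ slightly in case the supremum is
not attained.

For part 2, add players to a pool in increasing order of $p_i/x_i$ until its share
$x$ first exceeds $1/2$. Then $x<x_0$, and by the ordering the rewards $p_i$ of
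the members sum to at most $x$. By part 1 the pool can guarantee more than $x$,
and it can give every member a part of the surplus.
\end{proof}

If expected rewards are reinvested in power, as in \citet{zengzuo}, then in
continuous time and with a suitable clock the shares follow
\begin{equation}\label{eq:dynamics}
  \dot x_i=p_i-x_i.
\end{equation}
By part 1, a player can make his share grow throughout $(1/2,x_0)$. Under these
deterministic dynamics he therefore never has to give up a strict majority.

\subsection{Investment}

Now let each player simultaneously choose an algorithm and a power $x\ge0$, at a
cost $cx$ with $c>0$. Many equal players can coexist only if the contest, as they
play it, is nearly progress-free.

\begin{theorem}\label{thm:invest}
In any contest, suppose that it is a Nash equilibrium for all $m$ players to buy
the same nonrandom power $x>0$ and to use $G$. Then $G$ has a density and
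$1\le\kappa(G)\le m/(m-1)$. Moreover, the time $D$ at which the contest ends
satisfies
\[
  \sup_{t\ge0}\big|\Pr[D>t]-e^{-\mu t}\big|=O\big(\sqrt{\ln m/m}\big)
\]
for some $\mu>0$, with an absolute implied constant.
\end{theorem}
\begin{proof}
A player can buy nothing, so $cx\le u(G,G)\le1/m$. He can also buy $rx$ and use
$F$, so $W_r(F,G)\le u(G,G)+cx(r-1)\le r/m$. Lemma~\ref{lem:limit} with $G_n=G$
and $K=m/(m-1)$, together with Theorem~\ref{thm:exponent}, gives the first claim.

Choose the unit of work so that $\lambda=1$ in Theorem~\ref{thm:exponent}. Then
$\int t(\psi-e^{-t})^2\le3/(4(m-1))$ and $\Pr[xD>t]=\Psi(t)^2$. Applying the
Cauchy--Schwarz inequality on $[1/m,m]$, we obtain
\[
  \sup_t\big|\Psi(t)^2-e^{-2t}\big|\le2\int_0^\infty(e^{-t}-\psi)_+\ud t
  \le2\left(\frac1m+e^{-m}+\sqrt{\frac{3\ln(m^2)}{4(m-1)}}\right).\qedhere
\]
\end{proof}

\section{The Hidden-Difficulty Case}\label{sec:hidden}

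In a \emph{contest with a hidden bit}, the instance has a type $\theta\in\{1,2\}$,
drawn uniformly and not revealed. Given $\theta$, all runs are independent, and a
run is still unsuccessful after work $w$ with probability $e^{-H_\theta(w)}$. Here
$H_\theta(w)=\int_0^wh_\theta$ for a positive hazard rate $h_\theta$.

A player may start, pause and resume any number of runs. Until somebody finishes,
he has nothing to observe. So a deterministic \emph{schedule} for power $x$ is
described by the work $w_k(t)$ given to run $k$ by time $t$, where
$\sum_kw_k(t)\le xt$. Given $\theta$, the schedule is unsuccessful at time $t$ with
probability $\exp(-\sum_kH_\theta(w_k(t)))$. When bounding this from below we may
assume $\sum_kw_k(t)=xt$, by treating unused work as one more run. Bounds that are
uniform over deterministic schedules extend to randomized ones.

\begin{theorem}[Integer Ratios]\label{thm:integer}
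Let two players have powers $r>1$ and $1$. If $r$ is an integer, then in every
contest with a hidden bit the stronger player can answer any schedule so as to win
$r$ times as often as his rival. If $r$ is not an integer, there is a contest with
a hidden bit in which the weaker player can guarantee strictly more than
$1/(1+r)$.
\end{theorem}
\begin{proof}
For integer $r$ we use the standard splitting argument. The stronger player runs
$r$ independent copies of his rival's schedule, each at power $1$. The $r+1$
finishing times are then exchangeable.

For non-integer $r$, let
\[
  H_\theta(w)=\frac{\theta w}{1+r}+\eps\,\eta_\theta(w),\qquad
  \eta_1(w)=-we^{-2w},\quad\eta_2(w)=we^{-w},
\]
with $0<\eps<1/(2+2r)$. Since $|\eta_\theta'|\le1$, the hazard rates lie between
$1/(2+2r)$ and $2$. Put $\omega_\theta=h_\theta e^{-(1+r)H_\theta}$, so that
$\int\omega_\theta=1/(1+r)$. The weaker player makes a single run. Against a
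schedule $(w_k)$, by $e^y\ge1+y$, he wins with probability
\begin{multline*}
  \frac12\sum_\theta\int_0^\infty\omega_\theta(t)
    \exp\Big(rH_\theta(t)-\sum_kH_\theta(w_k)\Big)\ud t\\
  \ge\frac1{1+r}+\frac\eps2\sum_\theta\int_0^\infty\omega_\theta(t)
    \Big(r\eta_\theta(t)-\sum_k\eta_\theta(w_k)\Big)\ud t.
\end{multline*}
The last bracket is at most $2rt$ in absolute value. Also
$\omega_\theta(t)\le2e^{-t/2}$, and
$\omega_\theta(t)\to\theta e^{-\theta t}/(1+r)$ as $\eps\to0$. Using
$\sum_kw_k=rt$, the right side therefore equals
\[
  \frac1{1+r}+\frac{\eps}{2(1+r)}
  \left(\int_0^\infty e^{-t}\sum_kw_k\big(e^{-w_k}-e^{-t}\big)^2\ud t+o(1)\right),
\]
where the $o(1)$ is uniform over schedules.

It remains to bound this integral away from zero. Let $d>0$ be the distance from
$r$ to the nearest integer, and let $\delta=d/(4r)$. At most $2r$ runs satisfy
$|w_k-t|<\delta t$, so their total work is within $dt/2$ of an integer multiple of
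$t$. The other runs thus carry work at least $dt/2$. The sum over $k$ is then at
least $(dt/2)(e^{-t}-e^{-(1+\delta)t})^2$ for every schedule. A small $\eps$
completes the proof.
\end{proof}

One contest can also reverse the effect on a whole region of shares.

\begin{theorem}[The Reverse Matthew Effect]\label{thm:reverse}
Let $0<a\le1$ and $0<b<2a/3$. There is a contest with a hidden bit that has the
following property. Whenever the powers sum to $1$ and satisfy $x_i\le b$ and
$x_i+x_j\ge a$ for all $i\ne j$, it is a Nash equilibrium for every player to make
a single run, and the resulting winning probabilities satisfy
\[
  x_i>x_j\quad\Longrightarrow\quad p_i/x_i<p_j/x_j.
\]
\end{theorem}
\begin{proof}
Fix $c\in(b/2,a/3)$. For small $\sigma>0$, let $\lambda=1+c\sigma$,
$\eps=\sigma^2$, and
\[
  h_1(w)=1+\frac{\lambda\eps}2\big(1-e^{-2\sigma w}\big),\qquad
  h_2(w)=\lambda-\eps\big(1-e^{-\sigma w}\big).
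\]
With single runs, the probability given $\theta$ that nobody has finished by time
$t$ is $Q_\theta(t)=\exp(-\sum_jH_\theta(x_jt))$. It satisfies
\begin{equation}\label{eq:sandwich}
  e^{-(1+\lambda\eps/2)t}\le Q_1(t)\le e^{-t},\qquad
  e^{-\lambda t}\le Q_2(t)\le e^{-(\lambda-\eps)t}.
\end{equation}

We first show that player $i$ cannot gain by deviating. Let
$\omega_\theta(t)=Q_\theta(t)\sum_{j\ne i}x_jh_\theta(x_jt)$. With a schedule
$(w_k)$, he loses with probability
\[
  \frac12\sum_\theta\int_0^\infty\omega_\theta(t)
  \exp\Big(H_\theta(x_it)-\sum_kH_\theta(w_k)\Big)\ud t.
\]
By $e^y\ge1+y$, a single run is optimal if, for each $t$, the continuous function
$N=\omega_1(t)H_1+\omega_2(t)H_2$ is superadditive on $[0,bt]$. For $y,z\ge0$ with
$y+z\le bt$, direct computation gives
\[
  N(y+z)-N(y)-N(z)=\frac\eps\sigma(1-e^{-\sigma y})(1-e^{-\sigma z})
  \left[\lambda\omega_1\frac{(1+e^{-\sigma y})(1+e^{-\sigma z})}4-\omega_2\right].
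\]
The fraction inside the bracket is at least
$e^{-\sigma(y+z)/2}\ge e^{-\sigma bt/2}$. By \eqref{eq:sandwich} and the bounds
$h_1\ge1$ and $h_2\le\lambda$, the bracket is at least
\[
  \lambda(1-x_i)\Big(e^{-(1+\lambda\eps/2+\sigma b/2)t}-e^{-(\lambda-\eps)t}\Big).
\]
For small $\sigma$ this is nonnegative for all $t$, because $c>b/2$ and
$\eps=\sigma^2$.

Next, $p_i/x_i=\frac12\sum_\theta\int h_\theta(x_it)Q_\theta(t)\ud t$. Let
$x_i>x_j$. Since $h_1$ increases and $h_2$ decreases, the bounds $Q_1\le e^{-t}$
and $Q_2\ge e^{-\lambda t}$ give
\[
  \frac{p_i}{x_i}-\frac{p_j}{x_j}\le\frac{\eps\sigma(x_i-x_j)}2
  \left[\frac{\lambda}{(1+2\sigma x_i)(1+2\sigma x_j)}
  -\frac1{(\lambda+\sigma x_i)(\lambda+\sigma x_j)}\right].
\]
This bracket equals $\sigma(3c-x_i-x_j)+O(\sigma^2)$, uniformly in the shares. It
is negative for small $\sigma$ because $3c<a$.
\end{proof}

For two players, $a=1$ covers all majority shares up to any fixed $b<2/3$, and by
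Theorem~\ref{thm:integer} the share $2/3$ cannot be covered. For $m$ players,
$a=1.8/m$ and $b=1.15/m$ cover all shares in $[0.9/m,1.15/m]$. Suppose that the
players follow the single-run equilibrium there. The numbers $p_i/x_i$ have
$x$-weighted mean $1$. So under \eqref{eq:dynamics} the largest share strictly
falls and the smallest strictly rises, unless all are equal. The region is
therefore invariant, and by compactness and continuity the shares converge to
$1/m$. These examples settle the sign of the effect; its size in them is small.

\section{Missing Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Keep the normalization $\lambda=1$ and the function $v$ from the proof of
Lemma~\ref{lem:key}. Assume $\Delta=I-1/4$ is finite. By \eqref{eq:mass} and
\eqref{eq:square}, $\int t(v+v')^2\le\Delta$.

Let $q(t)=e^tv(t)$, and let $\xi,\xi'$ be independent exponentials of rate $2$. We
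use a weighted variance bound of the kind given by \citet{cacoullos}. For
$\xi<\xi'$, Cauchy--Schwarz gives
$(q(\xi')-q(\xi))^2\le(\xi'-\xi)\int_\xi^{\xi'}q'^2$. Hence
\[
  \operatorname{Var}q(\xi)
  \le\int_0^\infty q'(t)^2\,\E\big[(\xi'-\xi)\mathbf 1_{\xi<t<\xi'}\big]\ud t
  =\int_0^\infty q'(t)^2\,te^{-2t}\ud t=\int_0^\infty t(v+v')^2\ud t\le\Delta.
\]
Now $\E q(\xi)^2=2\int v^2\ge1/4$. So $c=\E q(\xi)=2\int ve^{-t}\ge0$ satisfies
$c^2\ge1/4-\Delta$. It follows that $c\ge1/2-2\Delta$, since $c\ge2c^2$ when
$c\le1/2$. Finally $\psi e^{-t}=-(ve^{-t})'$, so $\int t\psi e^{-t}=c/2$ and
\[
  \int_0^\infty t(\psi-e^{-t})^2\ud t=I-c+\frac14\le3\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Since $\A$ is closed, $G$ lies in $\A$ and has no atom at $0$. Fix an almost surely
finite $B\in\A$.

\emph{Step 0: each $G_n$ may be assumed almost surely finite.}
Choose $s_n\to\infty$ with $\Pr[s_n<T_{G_n}<\infty]\le\eps_n^2$, and replace $G_n$
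by $G_n\oplus_{s_n}B$. This delays a given rival with probability at most
$\eps_n^2$, so it raises $W_{r_n}(F,G_n)$ by at most $m\eps_n^2$. The weak limit
does not change. Write $S_n$ and $S$ for the survival functions of $G_n$ and $G$.
As $0<M_{G_n}<\infty$ and $r_n>1$, the leader turns every tie into a win. Thus,
uniformly in $F\in\A$,
\begin{equation}\label{eq:near}
  u(F,G_n)\le W_{r_n}(F,G_n)\le1/m+o(1).
\end{equation}

\emph{Step 1: $G$ is almost surely finite.}
Choose $b$ with $\Pr[T_B\le b]\ge0.9$. By \eqref{eq:restart} and \eqref{eq:near},
\[
  0.9\,S_n(s)S_n(s+b)^{m-1}\le S_n(s)^m/m+o(1).
\]
Let $n\to\infty$ with $s$ and $s+b$ not atoms of $G$, and then let $s\to\infty$.
The mass $p$ of $G$ at $\infty$ satisfies $0.9p^m\le p^m/m$, so $p=0$.

\emph{Step 2: $G$ has a density.}
Let $Y_n=\ln T_{G_n}$, let $Z_n=\ln M_{G_n}$, and let $Z_n'$ be a copy of $Z_n$,
all independent. We have $W_{r_n}(G_n,G_n)=\Pr[Y_n<Z_n+\eps_n]$ and
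$1/m=u(G_n,G_n)\le\Pr[Y_n<Z_n]+\frac12\Pr[Y_n=Z_n]$. As a measure, the law of
$Z_n'$ is at most $m-1$ times the law of $Y_n$. Therefore
\begin{align}
  W_{r_n}(G_n,G_n)-\frac1m
  &\ge\Pr[Z_n<Y_n<Z_n+\eps_n]+\frac12\Pr[Y_n=Z_n]\notag\\
  &\ge\frac{\Pr[|Z_n-Z_n'|<\eps_n]}{2(m-1)}.\label{eq:copy}
\end{align}
Let $g_n(y)=\eps_n^{-1}\Pr[y-\eps_n<Z_n\le y]$. This is the density of $Z_n$ plus
an independent uniform variable on $[0,\eps_n]$. By \eqref{eq:copy} and the
hypothesis,
\[
  \int g_n^2=\eps_n^{-2}\,\E\big(\eps_n-|Z_n-Z_n'|\big)_+
  \le\eps_n^{-1}\Pr[|Z_n-Z_n'|<\eps_n]=O(1).
\]
The laws $g_n(y)\ud y$ converge weakly to the law of $\ln M_G$. Since the $g_n$ are
bounded in $L^2(\mathbb R)$, this law has a density $g\in L^2$, and $g_n\to g$
weakly in $L^2$. In particular $S^{m-1}$ is absolutely continuous. So $S$ is
continuous, monotone, and locally absolutely continuous where it is positive.
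Hence $G$ has a density $f$. The density of $\ln T_G$ is $\varphi(y)=e^yf(e^y)$,
and $g(y)=(m-1)S(e^y)^{m-2}\varphi(y)$. Thus
\begin{equation}\label{eq:pairing}
  \int\varphi g=\frac{m-1}{m^2}\,\kappa(G).
\end{equation}

\emph{Step 3: $G$ is an equilibrium.}
Ties with $M_G$ have probability zero, and $\{(t,t'):t<t'\}$ is open in
$[0,\infty]^2$. So for every $F\in\A$, by \eqref{eq:near},
\[
  u(F,G)=\Pr[T_F<M_G]\le\liminf_n\Pr[T_F<M_{G_n}]\le1/m=u(G,G).
\]

\emph{Step 4: $\kappa(G)\le K$.}
Let the leader play $G$ against $G_n$. Splitting his wins according to whether
$T_G<M_{G_n}$, we get
\[
  W_{r_n}(G,G_n)=\int_0^\infty S_n^{m-1}f\ud t+\eps_n\int\varphi g_n.
\]
By the convexity of $z\mapsto z^{m-1}$ and Step 3, the first term is at least
\[
  \int_0^\infty\big(S^{m-1}+(m-1)S^{m-2}(S_n-S)\big)f\ud t
  =\frac1m+\big(1-u(G_n,G)\big)-\frac{m-1}m\ge\frac1m.
\]
Hence $\limsup_n\int\varphi g_n\le K(m-1)/m^2$. For each constant $C$, the function
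$\min\{\varphi,C\}$ is in $L^2$, so weak convergence gives
$\int\min\{\varphi,C\}\,g\le K(m-1)/m^2$. Let $C\to\infty$ and use
\eqref{eq:pairing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eighth}]
\emph{Upper bound.}
Fix $a>1$ and $1<r<\rho<2$. Let $f_0$ be the density with survival function
$e^{-t^a}$, so that $\int tf_0^2=a/4$. A basic run needs work $T_0$, obtained by
rounding a sample from $f_0$ up to an integer power of $\rho$. Then
$\Pr[T_0>w]=\exp(-\lfloor w\rfloor_\rho^a)$, where $\lfloor w\rfloor_\rho$ is the
largest integer power of $\rho$ that is at most $w$, and
$\lfloor0\rfloor_\rho=0$.

Let $\A$ be the weak closure of the laws of all randomized schedules of independent
basic runs. A schedule succeeds within work $w$ with probability at most
$\sum_kw_k^a\le w^a$. So $\A$ is a contest, and it allows pooling.

Let $r<r'<\rho$, and consider a schedule that has spent work $r'\rho^j$. The numbers
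$y_k=\lfloor w_k\rfloor_\rho/\rho^j$ are at most $1$ and sum to at most $r'$. By
convexity, $\sum_ky_k^a\le1+(r'-1)^a$. Pass to weak limits on the closed set
$[r'\rho^j,\infty]$ and then let $r'\downarrow r$. For every $F\in\A$ we obtain
\[
  \Pr[T_F>r\rho^j]\ge S_j^{1+\gamma}\ge S_j-\gamma,\qquad
  \text{where }S_j=\Pr[T_0>\rho^j],\quad\gamma=(r-1)^a.
\]
Let $\pi_j=\Pr[T_0=\rho^j]$. Cauchy--Schwarz on each interval
$(\rho^{j-1},\rho^j]$ gives $\sum_j\pi_j^2\le(a/4)\ln\rho$. With one basic run, the
weaker player thus wins outright with probability at least
\[
  \sum_j\pi_jS_j-\gamma=\frac12-\frac12\sum_j\pi_j^2-\gamma
  \ge\frac12-\frac a8\ln\rho-\gamma.
\]
Letting $\rho\downarrow r$ gives $\inf_\A V_2(r)\le1/2+(a/8)\ln r+(r-1)^a$. Now let
$r\downarrow1$, and then $a\downarrow1$.

\emph{Lower bound.}
Let $r_n=e^{\eps_n}\downarrow1$. Suppose that there are contests $\A_n$ and laws
$G_n\in\A_n$ with
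\[
  \sup_{F\in\A_n}W_{r_n}(F,G_n)\le1/2+(c+o(1))\eps_n.
\]
We must show $c\ge1/8$. We follow the proof of Lemma~\ref{lem:limit} with $m=2$. By
Step 0 we may take each $G_n$ almost surely finite. Choose the unit of work in
$\A_n$ so that $\Pr[T_{G_n}<1]\le1/4\le\Pr[T_{G_n}\le1]$, and pass to a subsequence
with $G_n\to G$ weakly on $[0,\infty]$.

Suppose that $G$ has mass $p>0$ at $0$. Then $k$ consecutive runs of $G_n$, with a
restart after every $1/(2k)$ units of work, succeed within work $1/2$ with
probability at least $1-(1-p)^k-o(1)$. They beat $G_n$ with at least $3/4$ of that
probability, which is a contradiction for large $k$. So $G$ has no atom at $0$.

Step 1 applies with $b=9$ and with $B$ replaced by nine consecutive runs of $G_n$,
restarted after each unit of work, since $1-(3/4)^9>0.9$. Step 2 then applies
unchanged, so $\ln T_G$ has a density $\varphi$. Since
$G_n\oplus_sG_n\to G\oplus_sG$, the open-set argument of Step 3 gives
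$u(G\oplus_sG,G)\le1/2$ for every $s$. By Theorem~\ref{thm:exponent},
$\int\varphi^2=\kappa(G)/4\ge1/4$.

Finally, let $\varphi_n$ be the histogram density of $Z_n$ on the cells
$[k\eps_n,(k+1)\eps_n)$, $k\in\mathbb Z$. The probability that $Z_n$ and $Z_n'$ lie
in the same cell is $\eps_n\int\varphi_n^2$. So \eqref{eq:copy} gives
$\int\varphi_n^2\le2c+o(1)$. The laws $\varphi_n(y)\ud y$ converge weakly to
$\varphi(y)\ud y$, and hence $\varphi_n\to\varphi$ weakly in $L^2$. By weak lower
semicontinuity of the norm, $2c\ge\int\varphi^2\ge1/4$.
\end{proof}

\end{document}
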